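# Exact Depth Exponents for Pooling Low-Rank Bags of Descriptors via Stacked Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Many categorization systems pool the local descriptors of an image into one short vector and classify that vector. We determine how much this step can lose. In our model, the descriptors of an image are independent draws from a distribution specific to that image, these distributions span a space of dimension k, and the model is known. We consider all networks with r layers of commutative, finite-precision pooling, where each layer may depend on the earlier pooled values.

Repeatedly voting evidence, with k sums per layer, matches the Bayes classifier for d raw descriptors to within a fixed tolerance by using about d^{2^r/(2^r−1)} descriptors. For fixed r and k ≥ 2r+2, no network with d^{o(1)} bits per layer has a smaller worst-case exponent. The optimal exponents are therefore 2, 4/3, 8/7, and so on.

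We also treat the case where no extra descriptors are available and k ≤ (log₂ d)². In the worst case, one layer needs d^{1−o(1)} bits to approach the Bayes error. With polylogarithmically many bits, (1+o(1)) log₂ log₂ d layers are necessary and sufficient.

## 1. Introduction

A basic design problem in object categorization is how to summarize a bag of local descriptors. The bag-of-keypoints approach counts dictionary words [5]. Later systems sum learned features [22], take their maxima [16], or weight them by attention [8]. In each case the descriptors are processed separately and the results are pooled. Whatever the pooled value omits is unavailable to the classifier.

This matters most when categories differ little and images within a category differ greatly. Martínez-Muñoz et al. [12] met this situation in classifying stonefly larvae, and they identified quantization as one source of lost information. They replaced the dictionary with trees that store class histograms, summed this *evidence* over the descriptors, and passed the sum to a stacked classifier. Their analysis compares two error bounds in a model without variation inside a category. It leaves three questions open. How much information does the evidence vector lose? Could a different summary lose less? Would further stacking recover the loss?

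Several lines of work bear on these questions. If each category has a single descriptor distribution, sums of log-posteriors are sufficient; this is the product rule [9]. For two such categories, Pensia et al. [14] show that quantization increases the required number of descriptors by at most a logarithmic factor. Wagstaff et al. [20], Wang et al. [21], and Zweig and Bruna [23] study the width needed to represent set functions by real-valued sums. Gribonval et al. [7] give learning guarantees for one layer of random moments. Closest to our lower bound, Chang and Kannan [4] trade memory against passes for learning a density from an arbitrarily ordered sample. None of these results determines how many *descriptors* are wasted by the best pooling architecture of a given depth.

In this paper, we answer the three questions for low-rank variation within categories, in the worst case over models. Consider summaries of d^{o(1)} bits.

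- One evidence vote needs about d² descriptors to do the work of d.
- No other single pooling layer has a better exponent, with or without a dictionary.
- Feeding the pooled evidence back and voting again lowers the exponent to 4/3, then 8/7, and so on. At every fixed depth r, and for rank at least 2r+2, this procedure has the optimal exponent among all pooling networks.

The lower bounds rest on *decoys*. We construct a low-rank bag whose sampling noise can conceal a much larger random structure. A network cannot tell whether this structure is present. When it is present, classifying the bag requires solving a hard communication problem.

Sec. 2 defines the image model, and Sec. 3 defines pooling networks and repeated evidence voting. The results are stated in Sec. 4 and proved in Sec. 5. Sec. 6 lists what remains open.

## 2. Image Model

An image is a random pair (P, Y), where Y is a category label from a finite set and P is a distribution on an arbitrary descriptor space. Given (P, Y), the descriptors are independent draws from P. The randomness of P given Y represents pose, age, and partial visibility. A *model* is a joint law of (P, Y). We write err*(d) for the smallest error probability of a classifier that sees d descriptors.

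**Rank.** A model has rank at most k if all values of P lie in one k-dimensional linear space 𝒱 of finite signed measures. A model with k categories and no variation has rank at most k. So does a topic model [6], in which P mixes k fixed part distributions in proportions that may depend on the category in any way.

We identify the elements of 𝒱 with their densities with respect to a common measure. The probability densities in 𝒱 form a compact set Θ₀. We write TV for total variation distance and H²(p,p′) = ∫(√p − √p′)². The letter C denotes absolute constants.

## 3. Overall Pooling Architecture

**Pooling networks.** A network of *depth* r and *width* b processes a bag x₁,…,xₙ by computing

$$h_t=\bigoplus_{j=1}^n \phi_t(x_j;\,h_1,\dots,h_{t-1}),\qquad t=1,\dots,r .$$

A stacked classifier then predicts the label from the *history* (h₁,…,h_r). In each layer, ⊕ is a commutative and associative operation with an identity, on a set of at most 2^b elements. The maps φ_t and the stacked classifier are arbitrary, and they may depend on the model and on n. They may use shared random choices and independent coins for each descriptor.

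This definition covers word histograms, fixed-point sums, maxima, and lists of top-scoring detections. It covers attention pooling, which is a ratio of sums. It does not cover self-attention between all pairs of descriptors. Some limit on precision is essential, because one exact real sum can encode a whole bag.

We now define the network used for the upper bounds. It maintains a compact set Θ_t of candidates for the density of the image, starting from Θ₀. Layer t has three steps.

**Choosing exemplars.** Choose p₁,…,p_k in Θ_{t−1} so that every p in Θ_{t−1} can be written as

$$p=\sum_a\theta_a p_a,\qquad |\theta_a|\le 1. \tag{1}$$

To do this, take a basis of the span of Θ_{t−1}, drawn from Θ_{t−1}, whose determinant has the largest absolute value. Cramer's rule gives (1). This is the barycentric spanner of [1]. If the basis has fewer than k elements, repeat one of them. With S = Σ_a p_a, every candidate satisfies p ≤ S.

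**Voting evidence.** The evidence of a descriptor is its posterior over the exemplars,

$$\eta_a(x)=p_a(x)/S(x),$$

with η uniform where S = 0. This is the quantity that the normalized leaf histograms of [12] estimate, with exemplars in the role of classes. The layer sums the integer vectors ⌊nη(x_j)⌋, which takes k log₂(n²+1) bits. Let η̂ be this sum divided by n².

**Narrowing the candidates.** For v in [−2,2]^k, put g_v = ⟨v,η⟩ and Q(v) = ∫g_v² S. For a tolerance ρ fixed in Lemma 1, define

$$\Theta_t=\Big\{p\in\Theta_{t-1}:\ \Big|\langle v,\hat\eta\rangle-\int g_v\,p\Big|\le \frac{Q(v)}4+\rho\ \text{ for all } v\in[-2,2]^k\Big\}. \tag{2}$$

If this set is empty, let Θ_t be any single point of Θ_{t−1}.

We call this procedure *repeated evidence voting*. Its layers depend on 𝒱 but not on the labels. Each later evidence vector is a linear transformation of the first one, followed by normalization, so each descriptor needs to be analyzed only once. The feedback is related to the iterative adjustment of class priors [18] and to Le Cam's method of localizing before estimating [10].

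## 4. Results

Throughout, let

$$\gamma_r=\frac{2^r}{2^r-1}.$$

### 4.1. Results with Extra Descriptors

We first ask how large n must be for a network to compete with the Bayes classifier on d descriptors.

**Theorem 1.** Let 0 < ε < 1, n ≥ 2, and

$$n\ \ge\ C\,r\,k^2\,\log(n/\varepsilon)\,(d/\varepsilon^2)^{\gamma_r}.$$

For every model of rank at most k, r layers of evidence voting on n descriptors, followed by a suitable stacked classifier, have error at most err*(d) + ε.

**Theorem 2.** Let r, b ≥ 1 and d ≥ (200r³b)^{r+6}. There is a model with two equally likely categories, rank at most 2r+2, and err*(d) ≤ 0.01, with the following property. Every network of depth r and width b has error at least 1/3 whenever

$$n\ \le\ \left(\frac{d}{(200\,r^3b)^{r+6}}\right)^{\gamma_r}.$$

The same error bounds hold for a topic model with at most 2r log₂(200r³b) + 2 parts.

**Corollary 1.** Fix r, k ≥ 2r+2, and 0 < ε ≤ 0.3. Suppose that 5k log₂ d ≤ b ≤ d^{o(1)}. In the worst case over models of rank at most k, the best network of depth r and width b needs d^{γ_r+o(1)} descriptors to reach error err*(d) + ε. Repeated evidence voting attains this exponent.

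Corollary 1 is immediate from the two theorems. Its lower bound requires variation within the categories, since otherwise the product rule is sufficient.

Voting *decisions*, the alternative considered in [12], has no comparable guarantee. Take four equally likely categories with distributions (½,½,0,0), (0,0,½,½), (⅓,⅙,⅓,⅙), and (⅙,⅓,⅙,⅓). Every descriptor votes for one of the first two categories. The last two categories produce the same distribution of votes for every n.

### 4.2. Results with the Same Descriptors

We next take n = d, so that the network and the Bayes classifier see the same bag.

**Theorem 3.** Let d ≥ 4 and 0 < ε < 1. Every model of rank at most k has a network of depth ⌈log₂ log₂ d⌉ + 1 and width polynomial in k, log d, and 1/ε whose error on d descriptors is at most err*(d) + ε. Depth one suffices if the width is allowed to be C d k log(dk/ε).

**Theorem 4.** For all sufficiently large d, there is a model with two equally likely categories, rank at most (log₂ d)², and err*(d) ≤ 0.01, with the following property. Every network of depth one and width at most d·exp(−C√(log d)) has error at least 1/3 on d descriptors.

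**Corollary 2.** Fix 0 < ε ≤ 0.3, and require error at most err*(d) + ε on d descriptors for all models of rank at most (log₂ d)².

(a) At depth one, the least sufficient width is d^{1+o(1)}.

(b) At width (log d)^c, for any sufficiently large constant c, the least sufficient depth is log₂ log₂ d + O(log log log d).

**Proof:** Part (a) and the upper bound in (b) follow from Theorems 3 and 4. Theorem 2 applies with n = d whenever d^{2^{−r}} ≥ (200r³b)^{r+6}. Take r = ⌊log₂ log₂ d − 3 log₂ log₂ log₂ d⌋. The binary logarithm of the left side is at least (log₂ log₂ d)³, while that of the right side is O((log log d)²). □

These results concern what a summary can retain when the model is known. They do not bound training error or running time. The hard models depend on d, and in Theorem 2 also on r and b. The lower bounds apply when the bag is much larger than the summary.

## 5. Mathematical Analysis

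### 5.1. Voting Evidence Repeatedly

We begin by showing that the true density is unlikely to be discarded, even though all layers reuse the same descriptors.

**Lemma 1.** Let 0 < δ < 1, and set

$$L=\ln\frac{2r\,(n^2+1)^{k(r-1)}(4n+1)^k}{\delta},\qquad \rho=\frac{5(L+k)}{n}.$$

If the descriptors are drawn from p ∈ Θ₀, then p ∈ Θ_r with probability at least 1 − δ.

**Proof:** Fix a layer t, a history (h₁,…,h_{t−1}) for which p ∈ Θ_{t−1}, and a vector v ∈ [−2,2]^k whose coordinates are multiples of 1/n. These choices determine g_v. We have |g_v| ≤ 2. Since p ≤ S, the variance of g_v is at most Q(v). By Bernstein's inequality, with probability at least 1 − 2e^{−L},

$$\Big|\frac1n\sum_j g_v(x_j)-\int g_vp\Big|\le\sqrt{\frac{2Q(v)L}{n}}+\frac{8L}{3n}\le\frac{Q(v)}4+\frac{5L}n .$$

By the choice of L, these inequalities hold simultaneously with probability at least 1 − δ.

Moving an arbitrary v to the grid changes g_v by at most 1/n and Q(v) by at most 4k/n. Rounding the evidence changes ⟨v,η̂⟩ by at most 2k/n. These changes add at most (2+3k)/n ≤ 5k/n to the bound. By induction on t, p therefore passes test (2) in every layer. □

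Next we show how quickly the candidates contract. Let λ_t be the largest value of H² between two members of Θ_t, and put τ = 4kρ.

**Lemma 2.** For every history, λ_t ≤ 16 τ^{1−2^{−t}}.

**Proof:** Since H² ≤ 2, we may assume that t ≥ 1 and τ ≤ 1. Let p, p′ ∈ Θ_t be distinct. By (1), p − p′ = Σ_a v_a p_a for some v ∈ [−2,2]^k. For this v,

$$g_v=\frac{p-p'}{S},\qquad \int g_v\,(p-p')=Q(v).$$

Applying (2) to both densities gives Q(v) ≤ Q(v)/2 + 2ρ. With q = S/k, it follows that

$$\int\frac{(p-p')^2}{q}=kQ(v)\le\tau. \tag{3}$$

We split H²(p,p′) into two parts. Where 0 < q ≤ 4p, the integrand is at most (p−p′)²/p ≤ 4(p−p′)²/q. This part contributes at most 4τ. Where q = 0, both densities vanish.

On the set E = {q > 4p}, we have q ≤ 4(√q − √p)². The density q is an average of members of Θ_{t−1}, so convexity gives H²(p,q) ≤ λ_{t−1}. Hence ∫_E q ≤ 4λ_{t−1}. The integrand is at most |p − p′|, so (3) and the Cauchy–Schwarz inequality bound this part by 2√(τλ_{t−1}). Thus

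$$\lambda_t\le4\tau+2\sqrt{\tau\lambda_{t-1}}\le 4\tau+8\tau^{1-2^{-t}},$$

where the last step uses the induction hypothesis. □

A square-root recursion of this kind also governs batched bandit problems [15].

**Proof of Theorem 1:** Use δ = ε/2 in Lemma 1. Then τ = O(rk² log(n/ε)/n), and the assumption on n gives τ ≤ (ε²/(64d))^{γ_r}. Since 1/γ_r = 1 − 2^{−r}, Lemma 2 gives dλ_r ≤ ε²/4.

The stacked classifier picks any p̂ ∈ Θ_r, draws d synthetic descriptors from p̂, and applies the Bayes classifier to them. If the true density p belongs to Θ_r, then

$$\mathrm{TV}(p^{\otimes d},\hat p^{\otimes d})\le\sqrt{d\,H^2(p,\hat p)}\le\varepsilon/2 .$$

For every p, the synthetic bag is therefore within ε in total variation of a real bag of d descriptors. Averaging over (P, Y) completes the proof. □

### 5.2. Recovering the Bayes Error

After about log₂ log₂ d layers, only a few descriptors still distinguish strongly among the candidates. We store these and summarize the others by two moments.

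**Proof of Theorem 3:** We obtain excess error 7ε; rescaling ε gives the statement. We may assume that ε ≤ 1/2.

*The last layer.* Run r = ⌈log₂ log₂ d⌉ layers with n = d and δ = ε. Since τ ≥ 1/d and d^{2^{−r}} ≤ 2, Lemma 2 gives λ_r ≤ 32τ.

Choose exemplars for Θ_r, and put q = S/k and z(x) = kη(x) − **1**. Integrating (1) shows that Σ_a θ_a = 1. Consequently, every p ∈ Θ_r satisfies

$$p=(1+u)\,q,\qquad u(x)=\langle\theta,z(x)\rangle .$$

Define

$$B=k^2\Big(256\,kd\tau+\ln\frac{(d^2+1)^{kr}}{\varepsilon}\Big),\qquad \kappa=\frac{\varepsilon}{kB},\qquad \zeta=\frac{\varepsilon}{kd}.$$

Let z̃ be z rounded toward zero on a grid of mesh εζ/(4kd). Call a descriptor *salient* if ‖z̃‖₁ > κ. The last layer pools two things:

- the multiset of salient vectors z̃, replaced by an absorbing overflow symbol if it has more than kB/κ² members;
- the exact sums of z̃ and z̃z̃ᵀ over the other descriptors.

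Since dτ = O(rk² log(d/ε)), the width is polynomial in k, log d, and 1/ε.

*Typical bags.* Fix the true density p. Call a bag *typical* if

(i) p ∈ Θ_r,

(ii) Σ_j ‖z(x_j)‖₂² ≤ B, and

(iii) 1 + u(x_j) ≥ ζ for every j.

Condition (i) fails with probability at most ε.

For (ii), fix a history of the first r layers that satisfies (i). Using p ≤ kq and p_a ≤ kq, we obtain

$$\int z_a^2\,p\le k\int\frac{(p_a-q)^2}{q}\le4k^2H^2(p_a,q)\le128k^2\tau .$$

The variable W = ‖z‖₂²/k² therefore lies in [0,1] and has mean at most 128kτ. We apply Markov's inequality to the exponential of its sum, using E e^W ≤ exp(2EW), and take a union bound over the at most (d²+1)^{kr} histories. This shows that (i) holds and (ii) fails with probability at most ε.

For (iii), let S⁽¹⁾ be the sum of the first layer's exemplars. Every later q satisfies q ≤ S⁽¹⁾. The set {p < ζS⁽¹⁾} has p-probability at most kζ, so some descriptor falls in it with probability at most ε. In total, a bag is typical with probability at least 1 − 3ε.

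*The history nearly determines the likelihood.* Consider a complete history h produced by some typical bag. By (ii), its salient list does not overflow. Every other bag with history h has the same exemplars, salient list, and moment sums. In particular, the sum of ‖z̃‖₂² over its non-salient descriptors is at most B, because this sum is the trace of a pooled matrix.

Write ũ = ⟨θ,z̃⟩, so that |u − ũ| ≤ εζ/(4d). Every descriptor of a bag with history h satisfies 1 + ũ ≥ 3ζ/4. For salient descriptors this follows from (iii), and for the others it follows from |ũ| ≤ κ ≤ 1/2. Replacing u by ũ thus changes Σ_j ln(1 + u(x_j)) by at most ε.

Over the non-salient descriptors,

$$\sum\Big|\ln(1+\tilde u)-\tilde u+\frac{\tilde u^2}{2}\Big|\le\sum|\tilde u|^3\le\kappa kB=\varepsilon .$$

The sums of ũ and ũ² over these descriptors, and all the salient terms, are determined by h and θ. Hence the log-density of p^{⊗d} with respect to q^{⊗d} is within 2ε of a constant on the set of bags with history h. The two laws, conditioned on this set, are within 1 − e^{−4ε} ≤ 4ε in total variation.

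*The classifier.* Given h, draw a synthetic bag from q^{⊗d} conditioned on producing h, and apply the Bayes classifier. This procedure does not depend on p. For every p, the synthetic bag is within 3ε + 4ε of a real bag, which proves the first claim.

For the second claim, use the exemplars of Θ₀ and store all d vectors z̃. The same argument applies, and only condition (iii) is needed. □

### 5.3. The Lower Bound at Every Depth

We use two standard facts about counts.

**(P1)** Suppose that all descriptor values except one *blank* value have total probability at most β. Then their counts in n draws are within β in total variation of independent Poisson counts with the same means. This follows from the bound TV(Bin(n,β), Poi(nβ)) ≤ β [2].

**(P2)** Two vectors of independent Poisson counts with means μ_x and μ′_x satisfy TV² ≤ Σ_x(√μ_x − √μ′_x)². Indeed, their Hellinger affinity is exp(−½Σ_x(√μ_x − √μ′_x)²).

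We also need a version of the pointer-jumping lower bound [3, 13]. We include a proof to fix the constants.

Let F_l : [N]^{l−1} → [N] for l ≤ r, and F_{r+1} : [N]^r → {0,1}, be independent uniformly random tables. They define a path and a label:

$$I_l=F_l(I_1,\dots,I_{l-1}),\qquad Y=F_{r+1}(I_1,\dots,I_r).$$

Player l knows F_l and has private coins. In each of r rounds, players r+1, r, …, 1, in that order, each write one of at most 2^b messages on a public board.

**Lemma 3.** Every prediction of Y from the final board has error at least 1/2 − r√(rb ln 2/(2N)).

**Proof:** Conditional on the board at any moment, the players' inputs and coins are independent across players. Moreover, the posterior of F_l changes only when player l writes.

For a board π and v ∈ [N]^t, let Δ_t(π,v) be the total variation distance between the posterior of F_{t+1}(v) and the uniform distribution. Let Π_t be the board after round t, and put δ_t = E Δ_t(Π_t, I_{≤t}). Then δ₀ = 0.

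Let Π′ be the board in round t just after player t+1 writes. We have Δ_t(Π_t,·) = Δ_t(Π′,·). Player t has not yet written in this round. Given Π′ and I_{<t}, the law of I_t is therefore at distance Δ_{t−1}(Π_{t−1}, I_{<t}) from uniform. It follows that

$$\delta_t\le\delta_{t-1}+\mathbb E\,\frac1N\sum_{i=1}^N\Delta_t\big(\Pi',(I_{<t},i)\big).$$

The entries of F_{t+1} are independent under the prior. The relative entropies of their posteriors thus sum to at most that of the whole table. The expectation of the latter is the mutual information between F_{t+1} and Π′. This is at most tb ln 2, since only the t messages of player t+1 contribute to it. The inequalities of Pinsker and Jensen now give

$$\delta_t\le\delta_{t-1}+\sqrt{tb\ln2/(2N)} .$$

Finally, even a predictor that is given both Π_r and the path succeeds with probability at most 1/2 + δ_r. □

The tables have many entries, whereas an image in our hard model has only r pose parameters. The next proof uses the entries off the path as decoys.

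**Proof of Theorem 2:** Let N be the least power of two with N ≥ 100r³b. Put

$$n_0=\Big(\frac{d}{N^{r+6}}\Big)^{\gamma_r}\ge 1,\qquad w_l=N^{-(r+5)}\,n_0^{-(1-2^{1-l})}\quad(1\le l\le r+1).$$

It suffices to treat n ≤ n₀. The weights are nonincreasing and satisfy

$$\frac{w_{l+1}^2}{w_l}=\frac1{n_0N^{r+5}},\qquad w_{r+1}=\frac Nd. \tag{4}$$

*The model.* The descriptor values are the cells x ∈ [N]^r and a blank. An image has a uniform pose I ∈ [N]^r and an independent uniform label Y ∈ {0,1}. Cell x has probability

$$p(x)=\sum_{l=1}^r w_l\,(x_l-I_l)^2+w_{r+1}Y. \tag{5}$$

The cells have total probability at most β = (r+1)/N³, and the blank receives the remainder. On the cells, p is a combination of the functions 1, x_l, and x_l². Including the blank, the rank is at most 2r+2.

*The raw descriptors suffice.* Predict Y = 1 exactly when every cell is occupied. If Y = 0, then cell I is always empty. If Y = 1, every cell has probability at least N/d. The error on d descriptors is therefore at most N^r e^{−N} < 0.01.

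*Adding decoys.* Generate (I, Y) from the tables of Lemma 3, which gives the correct joint law. Define

$$\tilde p(x)=\sum_{l=1}^r w_l\,\big(x_l-F_l(x_{<l})\big)^2+w_{r+1}F_{r+1}(x). \tag{6}$$

The total mass of p̃ is also at most β, and p̃(I) = p(I).

For x ≠ I, let l be the first coordinate at which x and I differ. The first l terms of (5) and (6) agree, and the l-th term is at least w_l. Each of the at most r remaining terms lies between 0 and N²w_{l+1}. By (4),

$$\big(\sqrt{p(x)}-\sqrt{\tilde p(x)}\big)^2\le\frac{(rN^2w_{l+1})^2}{4w_l}=\frac{r^2}{4n_0N^{r+1}} .$$

Summing over the cells and multiplying by n ≤ n₀ gives at most r²/(4N) ≤ 1/400. By (P1) and (P2), for every choice of the tables, the real counts are within β + 0.05 of independent Poisson counts with means np̃(x).

*Simulating the network.* The l-th term of (6) depends only on F_l. Player l can therefore privately generate Poisson counts whose means are n times that term. The sum of the players' counts has means np̃(x).

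Divide the n positions of the bag as evenly as possible among the r+1 players, and let each player fill unused positions with blanks. By Markov's inequality, some player exceeds the assigned number of positions with probability at most (r+1)β. Such a player uses only blanks.

In round t, each player applies φ_t to its own descriptors, pools the results, and writes the pooled value on the board. Since ⊕ is commutative and associative, the board determines h_t. After r rounds, it determines the network's prediction. Shared randomness is handled by conditioning on it.

By Lemma 3 and the choice of N, this prediction has error at least 1/2 − 0.06. The error on the real model is therefore at least

$$\tfrac12-0.06-0.05-(r+2)\beta>\tfrac13 .$$

*Topic models.* We used only that (a−i)² vanishes when a = i and lies in [1, N²] otherwise. The Hamming distance between the (log₂ N)-bit codes of a and i has the same properties. With this replacement, (5) is a mixture of the blank, the uniform distribution on the cells, and the 2r log₂ N uniform distributions obtained by fixing one bit. □

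### 5.4. The Width of a Single Layer

To obtain a nearly linear width bound, we spread the category difference over a large set of cells and disguise it as one of many orthogonal patterns. Functions of Hamming distance with a widely spread spectrum were used for sketching bounds in [11]. Hiding one informative direction among many follows [19].

We need one further fact. For every positive integer μ, a variable Z ~ Poi(μ) can be coupled with a standard normal variable g so that

$$\mathbb E\,(Z-\mu-\sqrt\mu\,g)^2\le C. \tag{7}$$

This is a case of Rio's theorem [17]: a standardized sum of μ independent, identically distributed variables with finite fourth moment is within O(μ^{−1/2}) of the normal law in quadratic Wasserstein distance.

**Proof of Theorem 4:** For m a multiple of 8, put

$$M=2^m,\quad s=2000\sqrt m,\quad \mu=\lceil e^{2s}\rceil,\quad \alpha=\sqrt{\frac{s}{M\mu}},\quad \Lambda=400\,s\mu .$$

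Take the largest such m with 1000mMΛ ≤ d. Then m ≤ log₂ d and M ≥ d·exp(−O(√(log d))). It suffices to treat b ≤ Me^{−4s}. Limits below refer to d → ∞.

*The model.* The descriptor values are the cells x ∈ {0,1}^m and a blank. The pose I ∈ {0,1}^m and the label Y ∈ {0,1} are independent and uniform. Addition of cells is modulo two, and |·| is Hamming weight. Set

$$d\,p(x)=\Lambda\,\big(|x+I|-m/2\big)^2+\mu\,(1+\alpha Y). \tag{8}$$

The cells have total probability at most 0.001. By (P1), we may treat their counts as independent Poisson variables at a cost of 0.001. The right side of (8) has degree two in the bits of x, so the rank is at most m².

*The raw descriptors suffice.* Let E = {x : |x+I| = m/2}, so that |E| ≥ M/√(2m). Counts have mean at most 2μ on E and at least 400μ elsewhere. Since μ/m → ∞, Chernoff's bound shows that thresholding the counts at 10μ recovers E with probability 1 − o(1).

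The total count in E is Poisson with mean |E|μ(1+αY). By Chebyshev's inequality, thresholding it at the midpoint has error at most 8/(|E|μα²) < 0.006. Thus err*(d) ≤ 0.01 for large d.

*Adding decoys.* Define

$$\chi(x)=(-1)^{\sum_{j<l}x_jx_l},\qquad \chi_i(x)=\chi(x+i).$$

Since m/2 is divisible by four, χ_I = 1 on E. For any a ∈ {0,1}^m,

$$\chi(x)\chi(x+a)=\pm(-1)^{\sum_j x_j(|a|-a_j)}.$$

Because m is even, this character is nonconstant whenever a ≠ 0. The M functions χ_i are therefore orthogonal.

Replace the last term of (8) by μ(1 + αYχ_I(x)). The means do not change on E. Elsewhere they are at least Λ and change by at most 2μα. By (P2), the total variation cost is at most √(Mμ²α²/Λ) = 0.05.

Split the modified bag into two independent Poisson parts, one for each term. Pad the parts with blanks to sizes ⌊d/2⌋ and ⌈d/2⌉; this is possible except with probability 0.002. Given I, the first part is independent of both Y and the second part. Let W be the pooled value of the second part, taken to be the identity if that part is too large. It remains to prove that the laws of W given (I = i, Y = 1) and given Y = 0 are at distance o(1), on average over i.

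*The pooled value misses the pattern.* All expectations now refer to Y = 0, under which the second part has independent counts Z_x ~ Poi(μ). The likelihood ratio for (I = i, Y = 1) is

$$R_i=\prod_x\big(1+\alpha\chi_i(x)\big)^{Z_x}e^{-\mu\alpha\chi_i(x)} .$$

The distance we must bound equals ½E|E[R_i | W] − 1|.

Couple each Z_x with a normal variable g_x as in (7), independently over x. Put

$$G_i=M^{-1/2}\sum_x\chi_i(x)g_x,\qquad \tilde R_i=\exp\big(\sqrt s\,G_i-s/2\big).$$

By orthogonality, the G_i are independent standard normal variables. Direct calculation gives E R_i² = E R̃_i² = e^s. Furthermore,

$$\ln\frac{R_i}{\tilde R_i}=\sum_x\Big[(Z_x-\mu)\ln(1+\alpha\chi_i(x))-\alpha\sqrt\mu\,\chi_i(x)g_x\Big]+O(M\mu\alpha^3).$$

The bracketed terms are independent and centered. By (7), each has variance O(α² + μα⁴). Since Mμα² = s and α² ≤ 1/μ for large d, the second moment of the whole expression is O(s²/μ). The inequality |a − a′| ≤ (a + a′)|ln(a/a′)| and Cauchy–Schwarz give

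$$\mathbb E|R_i-\tilde R_i|=O\big(e^{s/2}s/\sqrt\mu\big)=o(1). \tag{9}$$

Let δ_i be the total variation distance between the law of (G_i, W) and the product of its marginals. Under each of these two laws, R̃_i has second moment e^s. Another application of Cauchy–Schwarz gives

$$\mathbb E\big|\mathbb E[\tilde R_i\mid W]-1\big|\le2e^{s/2}\sqrt{\delta_i}. \tag{10}$$

Because the G_i are independent, their mutual informations with W sum to at most b ln 2. By the inequalities of Pinsker and Jensen, the average of (10) over i is at most

$$2e^{s/2}(b/M)^{1/4}\le2e^{-s/2}=o(1).$$

Together with (9), this proves the required bound on the distance. The network's error on the real model is at least 1/2 − 0.053 − o(1), which exceeds 1/3 for large d. □

## 6. Conclusion

We have determined the worst-case exponent of the descriptor cost of compact pooling for known low-rank models. With d^{o(1)} bits per layer and fixed rank at least 2r+2, depth r requires d^{2^r/(2^r−1)+o(1)} descriptors to match d raw ones. Voting evidence attains this exponent at every fixed depth. Removing the dictionary does not by itself remove the loss of information, but about log₂ log₂ d layers of polylogarithmic width reduce it to any fixed tolerance.

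Two questions remain open. The first is the exact tradeoff among depth, width, and bag size when the width is a fixed power of d. The second is how many training images are needed when the exemplars and the stacked classifier must be learned.

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74(1):97–114, 2008.

[2] A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480, 1984.

[3] A. Chakrabarti, G. Cormode, and A. McGregor. Robust lower bounds for communication and stream computation. In *STOC*, 2008.

[4] K. L. Chang and R. Kannan. The space complexity of pass-efficient algorithms for clustering. In *SODA*, 2006.

[5] G. Csurka, C. R. Dance, L. Fan, J. Willamowski, and C. Bray. Visual categorization with bags of keypoints. In *ECCV Workshop on Statistical Learning in Computer Vision*, 2004.

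[6] L. Fei-Fei and P. Perona. A Bayesian hierarchical model for learning natural scene categories. In *CVPR*, 2005.

[7] R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Compressive statistical learning with random feature moments. *Math. Stat. Learn.*, 3(2):113–164, 2021.

[8] M. Ilse, J. Tomczak, and M. Welling. Attention-based deep multiple instance learning. In *ICML*, 2018.

[9] J. Kittler, M. Hatef, R. P. W. Duin, and J. Matas. On combining classifiers. *IEEE PAMI*, 20(3):226–239, 1998.

[10] L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[11] Y. Li, R. Wang, and D. P. Woodruff. Tight bounds for the subspace sketch problem with applications. In *SODA*, 2020.

[12] G. Martínez-Muñoz et al. Dictionary-free categorization of very similar objects via stacked evidence trees. In *CVPR*, 2009.

[13] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1):211–219, 1993.

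[14] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765.

[15] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44(2):660–681, 2016.

[16] C. R. Qi, H. Su, K. Mo, and L. J. Guibas. PointNet: Deep learning on point sets for 3D classification and segmentation. In *CVPR*, 2017.

[17] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 45(3):802–817, 2009.

[18] M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 14(1):21–41, 2002.

[19] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS*, 2014.

[20] E. Wagstaff, F. Fuchs, M. Engelcke, I. Posner, and M. Osborne. On the limitations of representing functions on sets. In *ICML*, 2019.

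[21] P. Wang, S. Yang, S. Li, Z. Wang, and P. Li. Polynomial width is sufficient for set representation with high-dimensional features. arXiv:2307.04001.

[22] M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. Smola. Deep sets. In *NIPS*, 2017.

[23] A. Zweig and J. Bruna. Exponential separations in symmetric neural networks. In *NeurIPS*, 2022.
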